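# ON INTEGER ORDERS IN STOCHASTIC LOT-SIZING PROBLEMS WITH ORDER CROSSING

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much extra stock is needed to order in whole units in lot sizing on a scenario tree, when lead times are at most $L$, are known at the time of ordering, and the first order arrives at once. Less than one unit suffices if orders do not cross. If they may cross, the worst-case extra stock is $\Theta(\log^{3/2}L)$ in expectation, even with integer demands. If the expected extra stock is held to order $\sigma$, where $\log^{3/2}L\le\sigma\le\sqrt{L\log L}$, the best guarantee that holds in every scenario is $\Theta(L\log\sigma/\sigma)$.

**Key words:** stochastic programming, lot-sizing, random lead times, order crossing, batch ordering, discrepancy.

## 1. Introduction

Huang and Küçükyavuz [4] study lot sizing on a scenario tree with random, possibly correlated, demands and lead times. When orders do not cross, their semi-Wagner-Whitin property gives an optimal plan in which every positive cumulative order equals the cumulative demand of some node. Integer demands therefore lead to integer orders at no extra cost. We ask what indivisibility costs when orders can cross. For example, consider a distributor who buys full containers from carriers with different transit times. How many containers of safety stock does it need only because containers cannot be split?

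Let the lead times be at most $L$, and let the first period have positive demand and zero lead time. We show that any feasible plan can be rounded with no new setups and $\mathcal O(\log^{3/2}L)$ units of expected extra stock, for any horizon and any tree. This order is best possible. We also show that the mean and the peak conflict. In the worst case, a rounding with this expected extra stock must hold $\Omega(L\log\log L/\log^{3/2}L)$ extra units in some scenario, although a peak of $\mathcal O(\sqrt{L\log L})$ is attainable. We determine the whole trade-off up to constant factors.

**Relevant literature.** Jiang and Guan [6] improve the running time in [4] to quadratic in the size of the tree. Veinott [15] studies batch ordering in the classical inventory model. Robinson et al. [10], Stolyar and Wang [13] and Wang [16] study control policies under crossing when lead times are not known at ordering. Guillaume et al. [2] treat crossing under budgeted uncertainty. We know of no earlier bound on the cost of integrality under crossing.

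Our tools come from discrepancy theory. An order is a point in the plane, given by its placement date and its arrival date. Rounding orders is thus related to Tusnády's problem of two-coloring $M$ points so that all axis-parallel rectangles are balanced. Nikolov [9] proves an $\mathcal O(\log^{3/2}M)$ bound for that problem, and Wei [17] proves a matching lower bound. Wei's theorem gives one rectangle with a large imbalance of either sign. This does not bound expected inventory, because a surplus in a rare scenario is almost free and an order may be any nonnegative integer. We prove a lower bound that is one-sided, holds on average, and allows large orders. As in [17], we accumulate gains digit by digit and finish with a union bound. Our pairing step is a combinatorial form of the Riesz product of Halász [3], and our volume estimate is in the spirit of Talagrand [14].

For the upper bound we use the subgaussian online signs of Kulkarni et al. [7], in the efficient form of Aden-Ali [1], together with the bitwise rounding of Lovász et al. [8]. These give guarantees with high probability that weaken with the horizon, whereas we need feasibility in every scenario and no dependence on the horizon. Our exponential potentials descend from Spencer [11]. Jiang et al. [5] show that an adaptive adversary forces linear interval discrepancy on a continuum. With only $L$ dates available, we use instead the weight-halving idea of liar games [12].

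**Outline.** Section 2 defines the problem, and Section 3 treats the case without crossing. In Section 4 we give the rounding algorithm (Theorem 5). In Section 5 we prove matching lower bounds for the mean (Theorem 8) and for the peak (Theorem 9).

## 2. Stochastic lot-sizing problem with integer orders

We use the model of [4]. The scenario tree has node set $\mathcal V$, root $1$ and $T$ layers. Node $n$ lies in period $t_n$ and has probability $p_n$ and predecessor $a_n$. The path from the root to $n$ is $\mathcal P_n$, and a path from the root to a leaf is a *scenario*. Node $n$ has demand $d_n$, setup cost $f_n$, unit cost $c_n$, holding cost $h_n$ and integer lead time $\ell_n$, all nonnegative. An order placed at $n$ arrives in period $\tau_n=t_n+\ell_n$, which may exceed $T$.

A *plan* is a vector $y\in\mathbb R_+^{\mathcal V}$ of order quantities. Let $D_n=\sum_{j\in\mathcal P_n}d_j$ and $Y_n=\sum_{j\in\mathcal P_n}y_j$, with $Y_{a_1}=0$. The cumulative receipts and the inventory at $n$ are
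$$A_n(y)=\sum_{j\in\mathcal P_n:\ \tau_j\le t_n}y_j,\qquad z_n(y)=A_n(y)-D_n .$$
The plan is *feasible* if $z_n(y)\ge0$ for all $n$. Its cost is
$$\sum_{n\in\mathcal V}p_n\big(f_n\mathbf 1[y_n>0]+c_ny_n+h_nz_n(y)\big).$$
Let $\mathrm{OPT}$ be the least cost of a feasible plan, and $\mathrm{OPT}_{\mathbb Z}$ that of a feasible integer plan. Ordering in multiples of a batch size is the same problem after a change of unit. We also write
$$\operatorname{mean}(y)=\frac1T\sum_{n\in\mathcal V}p_nz_n(y),\qquad \operatorname{peak}(y)=\max_{n\in\mathcal V}z_n(y).$$

Throughout we assume that $d_1>0$ and, as feasibility then requires, that $\ell_1=0$. Thus every feasible plan orders at the root. The integer $L\ge8$ is an upper bound on the lead times. Logarithms are natural unless marked, $b^+=\max\{b,0\}$, and all constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

## 3. Integer orders without crossing

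Orders *do not cross* if $\tau_j\le\tau_n$ whenever $j\in\mathcal P_n$. The next statement is elementary, and its second part also follows from [4].

**Proposition 1.** *Suppose that orders do not cross. For every feasible plan $y$ there is an integer plan $y'$ with no new setups and $0\le z_n(y')-z_n(y)<1$ for all $n$. If demands are integer, then $\mathrm{OPT}_{\mathbb Z}=\mathrm{OPT}$.*

*Proof.* The orders received by node $n$ form a path $\mathcal P_j$, so $A_n(y)=Y_j$. For the first claim, replace every $Y_j$ by $\lceil Y_j\rceil$. For the second, replace it by $\lfloor Y_j+\theta\rfloor$, with a single $\theta$ uniform on $[0,1)$. This plan is feasible, has no new setups, and has expectation $y$. □

**Example 1.** Let $T=6$, with three equally likely scenarios. The first has lead times $(0,4,2,0)$ in periods 1–4. The second shares the first three periods with it, and the third shares the first two. All other orders arrive after the horizon.

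There is one unit of demand at the root and at four other nodes: periods 4 and 6 of the first scenario, period 5 of the second, and period 6 of the third. The only cost is a unit holding cost at these four nodes. Index the first four orders of the first scenario by period. A plan has cost zero only if
$$y_1+y_4=y_1+y_3=y_1+y_2=2,\qquad y_1+y_2+y_3+y_4=3.$$
The unique solution $(\frac32,\frac12,\frac12,\frac12)$ is feasible. Hence $\mathrm{OPT}=0<\mathrm{OPT}_{\mathbb Z}$.

## 4. Rounding algorithm for crossing orders

### 4.1. Rounding within an epoch

An *epoch* is a sequence of at most $L$ orders with sizes $u_j\ge0$ and arrival dates $\tau_j\in\{1,\dots,2L\}$. An *online rule* chooses $\hat y_j\in\{\lfloor u_j\rfloor,\lceil u_j\rceil\}$ knowing only the first $j$ orders. At any moment, its *profile* is
$$F(t)=\sum_{j\text{ rounded so far},\ \tau_j\le t}(\hat y_j-u_j),\qquad t=1,\dots,2L.$$

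We use Theorem 1 of [1]. It gives a randomized online algorithm that assigns signs to any fixed sequence of vectors in $\mathbb R^d$ of Euclidean norm at most one, in $\mathcal O(d)$ time per vector. Every signed prefix sum $W$ is a sum of three possibly dependent standard Gaussian vectors. Hence $\mathbb EW=0$, so the sign of each nonzero vector has mean zero. By Hölder's inequality,
$$\mathbb E\exp\langle\xi,W\rangle\le\exp(9\|\xi\|_2^2/2)\quad\text{for all }\xi\in\mathbb R^d.\tag{1}$$

Let $K$ be the least power of two greater than $L$, and let $q=\lceil\log_2L\rceil+2\le3\log L$. The first rule is a direct combination of [1] and [8].

**Proposition 2.** *There is a randomized online rule such that, for every fixed epoch whose sizes are multiples of $1/K$, we have $\mathbb E\hat y_j=u_j$ for all $j$, and after each order*
$$\Pr(|F(t)|>s)\le2\exp(-s^2/6q^2)\quad\text{for all $t$ and all } s>0.$$

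*Proof.* Index coordinates by the dyadic subintervals of $\{1,\dots,2^{q-1}\}$. Let $v_j$ equal $q^{-1/2}$ on the $q$ intervals that contain $\tau_j$, and zero elsewhere. Write $\{1,\dots,t\}$ as a disjoint union of at most $q$ dyadic intervals, and let $\xi$ equal $q^{1/2}$ on these and zero elsewhere. Then $\|v_j\|_2=1$, $\|\xi\|_2\le q$ and $\langle\xi,v_j\rangle=\mathbf 1[\tau_j\le t]$.

Run independent copies $r=1,\dots,\log_2K$ of the signing algorithm. To round $u_j$, go through the copies in decreasing order of $r$. If the current value is an odd multiple of $2^{-r}$, give $v_j$ to copy $r$ and add $2^{-r}$ times the returned sign. Otherwise give it the zero vector. The final value is $\lfloor u_j\rfloor$ or $\lceil u_j\rceil$.

Given the copies with larger index, the input of copy $r$ is fixed. So every change has mean zero. Moreover, $F(t)=\sum_r2^{-r}\langle\xi,W_r\rangle$, where $W_r$ is the prefix sum of copy $r$. Applying (1) conditionally for $r=1,2,\dots$ gives $\mathbb E\exp(\mu F(t))\le\exp(3\mu^2q^2/2)$ for all real $\mu$. The tail bound follows from Markov's inequality. □

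The second rule never fails. It keeps shortages small by allowing a larger surplus.

**Proposition 3.** *For $0<\lambda\le\frac12$ there is a deterministic online rule that always keeps*
$$-1-\frac2\lambda\log\frac1\lambda\ \le\ F(t)\ \le\ 7\lambda L+\frac{\log 2L}{\lambda}.$$

*Proof.* Define
$$\Psi=2\lambda\sum_{t}\exp(-\lambda F(t))+\frac1\lambda\log\sum_t\exp(\lambda F(t)).$$
Initially $\Psi=4\lambda L+\lambda^{-1}\log2L$. For the next order $j$, let $\mu=\sum_{t\ge\tau_j}\exp(-\lambda F(t))$. If $\mu>\lambda^{-2}$, round up. Otherwise choose the rounding that gives the smaller $\Psi$. Write $\delta=\hat y_j-u_j$.

In the first case $0\le\delta<1$. The first term of $\Psi$ falls by $2\lambda\mu(1-\exp(-\lambda\delta))\ge\lambda^2\mu\delta\ge\delta$, and the second rises by at most $\delta$. So $\Psi$ does not increase.

In the second case, compare with the random rounding that has $\mathbb E\delta=0$. It satisfies $\mathbb E\exp(\pm\lambda\delta)\le1+\lambda^2$. In expectation the first term rises by at most $2\lambda^3\mu\le2\lambda$. By Jensen's inequality the second rises by at most $\lambda$. So our choice raises $\Psi$ by at most $3\lambda$. Since $F(t)\le\Psi$, the upper bound follows.

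Finally, $F(t)$ decreases only in the second case, and only for $t\ge\tau_j$. Just before such a step $\exp(-\lambda F(t))\le\lambda^{-2}$, and the decrease is less than one. □

Fix $\sigma$ with $\log^{3/2}L\le\sigma\le L$, and put
$$S=\lceil36\sigma\rceil,\qquad \lambda=\frac{8\log S}{S},\qquad B=\Big\lceil S+7\lambda L+\frac{\log2L}{\lambda}\Big\rceil .$$
Then $S\ge108$ and $\lambda\le\frac12$. The term $\lambda^{-1}\log 2L$ is $\mathcal O(S)$ if $S\ge\sqrt L$, and is $\mathcal O(\sqrt L)=\mathcal O(L/S)$ otherwise. Hence
$$B=\mathcal O(\sigma+L\log\sigma/\sigma),\quad\text{and in particular } B=\mathcal O(L).\tag{2}$$

**Corollary 4.** *There is a randomized online rule with the following properties for every fixed epoch whose sizes are multiples of $1/K$. Always $-S\le F(t)\le B$. Outside an event of probability at most $L^{-3}$, called an alarm, $F(t)\le S$ throughout. Finally, $\mathbb E\hat y_j\le u_j+L^{-3}$.*

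*Proof.* Follow Proposition 2 until its choice for some order would make $|F(t)|>S/2$ for some $t$. This is the alarm. Its probability is at most $4L^2\exp(-S^2/24q^2)\le4L^{-4}\le L^{-3}$.

Round that order and all later ones by Proposition 3, started with a new zero profile. The new profile stays between $-1-S/4\ge-S/2$ and $B-S$, and $F$ is the sum of the two profiles. The switch changes each order by at most one, which gives the last claim. □

### 4.2. Algorithm design

Epoch $b$ consists of periods $(b-1)L+1,\dots,bL$, and we count its arrival dates from its first period. All of its orders arrive before epoch $b+2$ begins. We therefore keep two *accounts*, one for the odd epochs and one for the even epochs. Each starts with a safety stock of $2S$, bought at the root, and each epoch steers the balance of its account back to $2S$.

We first move the plan to a grid of width $1/K$. This limits the number of nonzero orders for which an unusually large balance can persist.

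---

**Algorithm 1** Rounding a feasible plan $y$ along the realized scenario

*Initialization:* Draw $\theta$ uniformly from $[0,1)$. Set $w^0=w^1=2S$.

**for** $b=1,\dots,\lceil T/L\rceil$ **do**

1. Set $i=b\bmod2$ and $\gamma=2S-w^i$. Start an independent copy of the rule of Corollary 4.
2. **for** each node $n$ of epoch $b$, in order, **do**
   - Set $\bar y_n=(\lfloor KY_n+\theta\rfloor-\lfloor KY_{a_n}+\theta\rfloor)/K$.
   - Set $u_n=(\bar y_n+\gamma)^+$ if $\bar y_n>0$, and $u_n=0$ otherwise.
   - Round $u_n$ to $\hat y_n$ by the rule.
   - Update $\gamma\leftarrow\gamma-(u_n-\bar y_n)$ and $w^i\leftarrow w^i+\hat y_n-\bar y_n$.
   - Order $y'_n=\hat y_n$ if $n\ne1$, and $y'_1=\hat y_1+4S+1$ at the root.

---

All sizes $u_n$ are multiples of $1/K$. Once the random numbers are fixed, $y'_n$ depends only on $\mathcal P_n$, so the algorithm defines a plan on the whole tree. It uses $\mathcal O(L\log L)$ operations on real numbers per period. Below, $\mathbb E$ refers only to the random numbers of the algorithm, and $\bar c=\max_nc_n$.

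**Theorem 5.** *Let $\log^{3/2}L\le\sigma\le L$, and let $y$ be feasible. Algorithm 1 returns a feasible integer plan $y'$ with no new setups such that*

*(i) always $0\le z_n(y')-z_n(y)\le\mathcal O(\sigma+L\log\sigma/\sigma)$ at every node;*

*(ii) $\mathbb Ez_n(y')\le z_n(y)+\mathcal O(\sigma)$ at every node;*

*(iii) its expected cost exceeds the cost of $y$ by at most $\mathcal O(\sigma)\big(\sum_np_nh_n+\bar c\lceil T/L\rceil\big)$.*

*Proof.* If $y_n=0$, then $n\neq1$ and $\bar y_n=u_n=y'_n=0$. So there are no new setups.

We have $\mathbb E\bar y_n=y_n$. Each order and each cumulative order of $\bar y$ is within $1/K$ of that of $y$. At most $L$ orders are outstanding at any node, so
$$|A_n(\bar y)-A_n(y)|\le(L+1)/K\le1.\tag{3}$$

Consider an epoch whose account opens with balance $w$. The corrections $u_n-\bar y_n$ are zero or have the sign of $2S-w$, and their absolute values sum to at most $|2S-w|$. If some $u_n$ is positive, they sum to exactly $2S-w$. Let $U$ be the total of $\bar y$ over the epoch. The closing balance is
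$$w'=\begin{cases}2S+F(2L)&\text{if some }u_n>0,\\ w-U&\text{otherwise.}\end{cases}\tag{4}$$
In the second case, either $U=0$ or $w'\ge2S$. By induction, all opening and closing balances lie in $[S,2S+B]$.

Fix a node $n$ and a scenario through it. For account $i$, let $X^i$ be $2S$ plus the sum of $\hat y_j-\bar y_j$ over the orders of that account received by $n$. Then
$$z_n(y')-z_n(y)=X^0+X^1+1+A_n(\bar y)-A_n(y).\tag{5}$$
If no epoch of account $i$ has begun, then $X^i=2S$. Otherwise let $b$ be its latest epoch, with opening balance $w$ and current profile $F$, and let $t=t_n-(b-1)L$. All orders of its earlier epochs have arrived, so
$$\min\{w,2S\}+F(t)\le X^i\le\max\{w,2S\}+F(t).\tag{6}$$
Thus $0\le X^i\le2S+2B$. With (2), (3) and (5), this proves (i) and feasibility.

For (ii), condition on $\theta$. Call an epoch *active* if $U>0$, in which case $U\ge1/K$. The active epochs of the scenario are now fixed. Given the earlier epochs, the input of each epoch is fixed too, so it has an alarm with probability at most $L^{-3}$.

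By (6), $X^i\le4S$ unless epoch $b$ has an alarm or $w>3S$. Suppose that $w>3S$. By (4), some earlier epoch of the account had a positive $u_j$. Let $b'$ be the last such epoch. It is active, and it closed with a balance above $3S$, so it had an alarm. Each active epoch of the account strictly between $b'$ and $b$ lowered the balance by at least $1/K$, and the total decrease is less than $B$. Hence $b'$ is among the last $KB$ active epochs of the account before $b$. A union bound and (2) give
$$\mathbb EX^i\le4S+(2S+2B)(KB+1)L^{-3}=\mathcal O(\sigma).$$

For (iii), the positive corrections in an epoch total at most $(2S-w)^+\le S$. Hence, along any scenario,
$$\sum_n(\mathbb Ey'_n-y_n)^+\le4S+1+(S+1)\lceil T/L\rceil.$$
This bounds the extra unit costs, and (ii) bounds the extra holding costs. □

Taking $\sigma=\log^{3/2}L$ and $\sigma=\sqrt{L\log L}$ gives the two ends of the trade-off.

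**Corollary 6.** *We have*
$$\mathrm{OPT}_{\mathbb Z}\le\mathrm{OPT}+\mathcal O(\log^{3/2}L)\Big(\sum_np_nh_n+\bar c\lceil T/L\rceil\Big).$$
*Also, every feasible plan can be replaced by a feasible integer plan with no new setups and $\mathcal O(\sqrt{L\log L})$ extra units of stock at every node.*

**Remark 1.** Only the range of the lead times matters. If $\ell\le\ell_n\le\ell+L$ for all $n\ne1$, run the algorithm with these lead times reduced by $\ell$. The true receipts at $n$ equal the modified receipts at its ancestor in period $\max\{1,t_n-\ell\}$. The proof bounds only differences of receipts, so it still applies.

## 5. Lower bounds for crossing orders

Both constructions have the same frame. Let $3M\le L$ and $T=3M+1$. Some nodes in periods $2,\dots,M+1$ are *open*. Each open node has a *slot* $t\in\{0,\dots,M-1\}$, and its order arrives in period $M+2+t$. Orders at all other non-root nodes arrive in period $T+1$. All lead times are then at most $L$.

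A reference plan $y$ has $y_1=1$, $y_n\in[0,1]$ at open nodes, and $y_n=0$ elsewhere. We define the demands by $D_n=\lfloor A_n(y)\rfloor$. They are nonnegative integers, $y$ is feasible, and $\operatorname{peak}(y)<1$.

Let $y'$ be a feasible integer plan, and call $\delta_j=y'_j-y_j$ the *error* at an open node $j$. In a given scenario, let $F(t)$ be the sum of the errors with slot at most $t$. The inventory $z$ of $y'$ in the period of slot $t$ satisfies
$$y'_1-1+F(t)\le z<y'_1+F(t),\qquad\text{and hence}\quad F(t)>-y'_1.\tag{7}$$
In the first $M+1$ periods the inventory is $y'_1-1\ge0$. In the last $M$ periods it stays at its value for slot $M-1$.

### 5.1. Mean inventory

Let $m\ge8$, let $H$ be the power of two with $m\le H<2m$, and let $M=2^mH$. For $0\le j<M$, let $\operatorname{rev}(j)$ be obtained by reversing the $\log_2M$ binary digits of $j$. For $\delta\in\mathbb R^M$ and $0\le i<2^m$, put
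$$F_i(t)=\sum_{j<iH,\ \operatorname{rev}(j)\le t}\delta_j,\qquad \rho(\delta)=2^{-m}\sum_{i}\Big(\frac1M\sum_tF_i(t)-\min_tF_i(t)\Big).$$

**Proposition 7.** *There is an absolute constant $\varepsilon>0$ with the following property. For every $m\ge8$, some $u\in[0,1]^M$ satisfies $\rho(u'-u)\ge\varepsilon H^{3/2}/2$ for all $u'\in\mathbb Z_+^M$ with $\sum_ju'_j\le2M$.*

*Proof.* We bound $\rho(\delta)$ from below by a multiple of $\|\Lambda\delta\|_1$, with $\Lambda$ taken from a small family of matrices. We then show that every such matrix has many large singular values, and finish with a volume estimate.

*Step 1: pairing.* A dyadic interval of slots has *level* $k$ if its length is $M/2^k$. Write $F_i(I)$ for the average of $F_i$ over $I$. A *$k$-group* is a set of $2^k$ consecutive indices $i$ that starts at a multiple of $2^k$.

For $k=0,\dots,m$ we assign a level-$k$ interval $I_k(i)$ to each $i$, so that every $k$-group is mapped bijectively to the level-$k$ intervals. For $k=0$ there is only one choice. Given level $k<m$, take a $(k+1)$-group and a level-$k$ interval $I$, with left and right halves $I^-$ and $I^+$. Exactly two indices $i<i'$ of the group are assigned to $I$, one from each half of the group. We send one to $I^-$ and the other to $I^+$.

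The two ways of doing this change the sum of their two averages by $\pm\Delta/2$, where
$$\Delta=\big(F_{i'}(I^+)-F_{i'}(I^-)\big)-\big(F_i(I^+)-F_i(I^-)\big)=\sum_{iH\le j<i'H}\phi_I(\operatorname{rev}(j))\,\delta_j.\tag{8}$$
Here $\phi_I(t)=(1-|t-t_0-\eta|/\eta)^+$ for $I=\{t_0,\dots,t_0+2\eta-1\}$. We choose the way that gives $-|\Delta|/2$.

Over all levels there are $R=m2^{m-1}$ pairs, and $M/4<R\le M/2$. Let $\Lambda$ be the $R\times M$ matrix whose rows are the linear forms (8). Since $\min_tF_i(t)\le F_i(I_m(i))$, we obtain
$$\rho(\delta)\ge2^{-m-1}\|\Lambda\delta\|_1=\frac H{2M}\|\Lambda\delta\|_1.\tag{9}$$
The matrix $\Lambda$ depends on $\delta$ only through $R$ binary choices. So it belongs to a fixed family of at most $2^M$ matrices.

*Step 2: singular values.* Fix any $\Lambda$ in the family and let $G=\Lambda\Lambda^{\top}$. Number binary digits from the least significant, starting at zero. A *level-$k$ cell* is a set of $2H$ indices $j$ obtained by fixing all digits except $k,\dots,k+\log_2H$.

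A row of level $k$ has entries in $[0,1]$ and is supported on a level-$k$ cell, because its interval fixes the lower digits and its group fixes the higher ones. The rows of one level have disjoint cells. Cells of levels $k$ and $k'$ share at most $\max\{1,2H2^{-|k-k'|}\}$ indices. Thus the inner products of a level-$k$ row with the rows of level $k'$ are each at most this number, and they sum to at most $2H$. Therefore
$$\operatorname{tr}G^2\le R\cdot2H(m+6H)\le7H^2M.$$

On the middle half of $I$ we have $\phi_I\ge\frac12$. The indices $j$ with $\operatorname{rev}(j)$ in this middle half form two residue classes modulo $2^{k+2}$. So the row (8) has at least $(i'-i)H/2^{k+1}-2$ entries that are at least $\frac12$. The pairs match the two halves of each group, so $i'-i$ averages $2^k$ over the rows of level $k$. As $H\ge8$,
$$\operatorname{tr}G\ge\frac R4\Big(\frac H2-2\Big)\ge\frac{MH}{64}.$$

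Let $r$ be the number of eigenvalues of $G$ that are at least $H/64$. The others sum to at most $MH/128$. By the Cauchy–Schwarz inequality, $(MH/128)^2\le7rH^2M$, so $r\ge2^{-17}M$. Let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the span of the corresponding $r$ right singular vectors of $\Lambda$. Then
$$\|\Lambda x\|_2\ge\frac{\sqrt H}8\|\Pi x\|_2\quad\text{for all }x.\tag{10}$$

*Step 3: volume.* Suppose that $u$ fails the conclusion for some $u'$. By (9), $\|\Lambda(u'-u)\|_1\le\varepsilon\sqrt HM$ for some $\Lambda$ in the family. Round each coordinate of $\Lambda(u'-u)/(\varepsilon\sqrt H)$ toward zero. This gives $\omega\in\mathbb Z^R$ with $\|\omega\|_1\le M$.

There are at most $\binom{3M}M\le8^M$ choices of $u'$, at most $2^M$ of $\Lambda$, and at most $2^R\binom{M+R}R\le4^M$ of $\omega$. Suppose that $u,\tilde u\in[0,1]^M$ give the same triple $(u',\Lambda,\omega)$. Then $\|\Lambda(u-\tilde u)\|_2\le2\varepsilon\sqrt{HM}$, so $\|\Pi(u-\tilde u)\|_2\le16\varepsilon\sqrt M$ by (10). Also $\|u-\tilde u\|_2\le\sqrt M$.

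The points that give this triple therefore lie in an orthogonal product of two balls. One has dimension $r$ and radius $16\varepsilon\sqrt M$, and the other has dimension $M-r$ and radius $\sqrt M$. In any dimension, a ball of radius $\sqrt M$ has volume at most $\exp(\pi M)$, since $\exp(-\pi\|x\|_2^2)$ integrates to one. For $\varepsilon<1/16$, the points that fail thus have volume at most
$$\Big(64\exp(2\pi)\,(16\varepsilon)^{2^{-17}}\Big)^M.$$
This is less than one for a small absolute constant $\varepsilon$. □

**Theorem 8.** *For every sufficiently large $L$ there is an instance with lead times at most $L$, with $\mathcal O(L^2)$ nodes and with demands in $\{0,1\}$, in which some feasible plan has peak less than one, but every feasible integer plan has mean $\Omega(\log^{3/2}L)$. With $f=c=0$ and $h=1$, it has $\mathrm{OPT}<T$ and $\mathrm{OPT}_{\mathbb Z}=\Omega(T\log^{3/2}L)$.*

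*Proof.* Take the largest $m$ with $3M\le L$. Then $M=\Theta(L)$ and $H=\Theta(\log L)$. The open nodes $j=0,\dots,M-1$ form a path below the root. Open node $j$ has slot $\operatorname{rev}(j)$ and the reference quantity $u_j$ of Proposition 7.

For $i=0,\dots,2^m$, scenario $i$ contains exactly the first $iH$ open nodes and then continues on its own path. Scenario $2^m$ has probability $\frac12$, and each of the others has probability $2^{-m-1}$. The slots are distinct, so all demands are zero or one.

Let a feasible integer plan $y'$ order $u'$ at the open nodes. If $\sum_ju'_j>2M$, then scenario $2^m$ holds at least $M$ units in each of the last $M$ periods. In this case $\operatorname{mean}(y')\ge M^2/2T=\Omega(L)$.

Otherwise, consider a scenario $i<2^m$. By (7), $y'_1>-\min_tF_i(t)$. So its average inventory over the $M$ slots is at least $\frac1M\sum_tF_i(t)-\min_tF_i(t)-1$. Hence
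$$\operatorname{mean}(y')\ge\frac M{2T}\big(\rho(u'-u)-1\big)=\Omega(\log^{3/2}L).\qquad\square$$

### 5.2. Peak inventory

**Theorem 9.** *For every sufficiently large $L$ there is an instance with lead times at most $L$ and integer demands, in which some feasible plan has peak less than one, and the following holds. For every $\sigma\ge2$, each feasible integer plan with mean at most $\sigma$ has peak $\Omega(L\log\sigma/\sigma)$. In particular, every feasible integer plan has peak $\Omega(\sqrt{L\log L})$.*

*Proof.* Let $M=\lfloor L/3\rfloor$. The root and each open node in periods up to $M$ have $M+1$ equally likely children: an open child for each slot, and one child that is not open. All other nodes continue along single paths without open nodes. Thus every sequence of at most $M$ slots is the sequence of open nodes of some scenario. The reference quantity is $\frac12$ at every open node, so all errors of an integer plan satisfy $|\delta_j|\ge\frac12$.

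Let $y'$ be a feasible integer plan with mean at most $\sigma$. The first $M+1$ periods show that $y'_1\le3\sigma+1$. Put
$$Z=\max\{y'_1,Z_0\},\qquad g=\lceil Z^{3/2}\rceil,\qquad\lambda=\frac{\log g}{12Z},\qquad k=\Big\lfloor\frac{10\log g}{\lambda^2}\Big\rfloor+1 .$$
Then $k=\Theta(Z^2/\log Z)$. We choose the absolute constant $Z_0\ge3$ so that $\lambda\le1$, $g^{-3/4}\le\lambda/16$ and $g\le k$ for all $Z\ge Z_0$. By (7), $F(t)>-Z$ for every sequence and every slot $t$.

We claim the following. Suppose that a sequence has length at most $M-k$, and all its slots lie to the right of an interval $I$ of $g$ slots. Then it can be extended by at most $k$ slots from $I$ whose errors sum to at least $Z$.

To prove this, let $W$ be the sum of the errors added so far, and let
$$\Phi=\sum_{t\in I}\exp\big(\lambda(W-2F(t))\big).$$
Initially $F=0$ on $I$, so $\Phi=g$. While $W<Z$, every term is at most $\exp(3\lambda Z)=g^{1/4}$. If also $\Phi\ge g$, every term is at most $\lambda\Phi/16$. So there is a slot $t^*\in I$ such that the terms with $t<t^*$ make up a fraction of $\Phi$ within $\lambda/16$ of one half.

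Append $t^*$, and let $\delta$ be the error of $y'$ at the new node. The terms with $t<t^*$ are multiplied by $\exp(\lambda\delta)$ and the others by $\exp(-\lambda\delta)$. So $\Phi$ is multiplied by at least
$$\cosh(\lambda|\delta|)-\frac\lambda8\sinh(\lambda|\delta|)\ \ge\ \cosh\frac\lambda2-\frac\lambda8\sinh\frac\lambda2\ \ge\ 1+\frac{\lambda^2}{20}.$$
The first inequality holds because the left side increases in $|\delta|$ for $|\delta|\ge\frac12$. In particular $\Phi\ge g$ persists. If $W<Z$ after each of $k$ steps, then $g\exp(k\lambda^2/40)\le\Phi\le g^{5/4}$, contrary to the choice of $k$. This proves the claim.

If $k\le M$, apply the claim $\lfloor M/k\rfloor$ times, using disjoint intervals from right to left. They fit because $g\le k$. By (7), the resulting scenario ends with inventory at least $Z\lfloor M/k\rfloor=\Omega(M\log Z/Z)$.

If $k>M$, then $Z=y'_1$ because $L$ is large. The inventory at the root is then $Z-1=\Omega(k\log Z/Z)=\Omega(M\log Z/Z)$.

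Since $3\le Z=\mathcal O(\sigma)$, the peak is $\Omega(L\log\sigma/\sigma)$ in both cases. For the last statement, take $\sigma=\sqrt{L\log L}$ and note that a plan with mean above $\sigma$ also has peak above $\sigma$. □

**Remark 2.** Both bounds hold for arbitrarily long horizons. Attach a copy of the tree below every leaf, and repeat. Stock and late orders carried into a copy simply add to its root order, and the reference plan deducts its leftover from that order. The bounds also apply to randomized rounding, since some outcome has mean no larger than the expected mean.

## 6. Conclusions

For the model of [4], with lead times at most $L$ and a positive first demand met at once, we have shown the following.

1. Integer orders cost nothing for integer demands when orders do not cross. When they may cross, the worst-case price is $\Theta(\log^{3/2}L)$ units of expected stock per period.
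2. For $\log^{3/2}L\le\sigma\le\sqrt{L\log L}$, the best guarantee on peak extra stock that is compatible with expected extra stock $\mathcal O(\sigma)$ is $\Theta(L\log\sigma/\sigma)$.
3. An online algorithm attains these bounds with no new setups, independently of the horizon and of the size of the tree.

The lower bounds are asymptotic, and we have not optimized their constants. The tree in Theorem 9 has size exponential in $L$. Both constructions use demands that are correlated with lead times, as [4] allows. We leave open the order of the gap when the two are independent.
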